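# JOINT DISTRIBUTIONS OF ASSETS INFERRED FROM INDEX OPTION PRICES: A SZEGŐ-TYPE FORMULA FOR THE MAXIMUM ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the maximum entropy method for recovering the joint distribution of $n$ stocks from the prices, at one maturity and all strikes, of calls on each stock and on their average, the index. Suppose that the stock densities are bounded above and away from zero on compact intervals, and that $n$ exceeds a threshold depending only on these bounds. We show that the value function equals $\int g\log g+\frac{n-1}{2}\int g\log(1/\Delta)$, with an error $O(n)$ that is uniform in the index data. Here $g$ is the index density, and $\Delta\ge0$ is the amount by which index calls fall short of their comonotonic upper bound. This gives a necessary and sufficient condition for the maximum entropy solution to exist, and it yields the exponential form of the solution under an explicit constraint qualification. If the stocks are also identically distributed, the solution converges as $n\to\infty$ to a one-factor model given by the martingale Schrödinger bridge. For arbitrary integrable laws on the line in convex order, we determine the value of the latter problem to within an additive constant $2.4$, and so decide when it is finite.

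**Key words.** index options, maximum entropy, value function, constraint qualification, convex order, martingale Schrödinger bridge

**AMS subject classifications.** 90C25, 49N15, 60E15, 94A17, 91G20

## 1. Introduction

The principle of maximum entropy is a standard way of turning option prices into a risk-neutral distribution [5]. For one asset and finitely many calls, Borwein, Choksi, and Maréchal [3] described the admissible prices explicitly, justified the Lagrange multipliers, and analyzed the value function up to the boundary of its domain. A general theory for finitely many moments is now available [10].

For one asset, calls at all strikes determine the distribution, so entropy only interpolates. For several assets it has more to do. Even complete smiles for an index and all its constituents leave the joint distribution undetermined, and entropy has been proposed as a way of selecting one [2], [7]. There are now infinitely many overlapping constraints, and the data can be free of arbitrage without admitting any model of finite entropy. The aim of this article is to take up the questions of [3] in this setting, and to find out which dependence structure the method selects.

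**The index–maximum entropy problem.** Let $X_1,\dots,X_n$ be the stock prices at a fixed date, and let $S=\frac1n\sum_iX_i$. Index weights can be absorbed into the $X_i$. For a law $\rho$ with finite mean, write $C_\rho(k)=\int(x-k)^+\rho(dx)$. Prescribing all call prices amounts to prescribing the laws $\mu_i$ of $X_i$ and $\nu$ of $S$. With $H$ denoting relative entropy, the problem is

$$
(\mathcal P)\qquad\left\{\begin{array}{ll}\text{minimize}&H(\pi\mid\mu_1\otimes\dots\otimes\mu_n)\\[2pt] \text{s.t.}&X_i\sim\mu_i\ \ (1\le i\le n)\ \text{ and }\ S\sim\nu\ \text{ under }\pi .\end{array}\right.
$$

Let $\mathcal V_n(\nu)$ be its value. When the value is finite there is a unique minimizer, the *maximum entropy solution* (MES).

Let $Q_i$ be the quantile function of $\mu_i$, and let $\mu$ be the law with quantile function $Q=\frac1n\sum_iQ_i$. This is the law of the index when the stocks are comonotonic. If all $\mu_i$ are equal, $\mu$ is their common value. Feasibility requires $\nu\le_{cx}\mu$ in the convex order [12]; that is, the means agree and

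$$
\Delta(k):=C_\mu(k)-C_\nu(k)\ge0\qquad(k\in\mathbb R).\tag{1}
$$

Some of our results use the following hypothesis, in which $B\ge2$.

**(B)** Each $\mu_i$ is carried by a compact interval $K_i$, on which it has a density $f_i$ with $1/B\le f_i\le B$.

The exponential solutions of [3] on bounded intervals are of this type. Under (B), the objective of $(\mathcal P)$ differs by a constant from the Boltzmann–Shannon functional $\int p\log p$ of the joint density $p$.

**A logarithmic integral.** For $\nu\le_{cx}\mu$ define

$$
N(k):=\Big\{u\in[0,1]:\int_u^1(Q(v)-k)\,dv\ge C_\nu(k)\Big\},\qquad \mathcal L(\nu,\mu):=\int\log\frac1{\omega(k)}\,\nu(dk),\tag{2}
$$

where $\omega(k)$ is the length of the interval $N(k)$. A point $u\in[0,1]$ belongs to $N(k)$ exactly when the line of slope $u-1$ through $(k,C_\nu(k))$ stays below $C_\mu$. Thus $\omega(k)$ is the width of the bounds that the stock smiles and one index call place on the digital index option with the same strike. With $I$ denoting mutual information, consider also the *one-factor problem*

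$$
\mathcal M(\nu,\mu):=\min\{I(S;X): S\sim\nu,\ X\sim\mu,\ \mathbb E[X\mid S]=S\}.\tag{3}
$$

When this value is finite, the minimizer is the martingale Schrödinger bridge of Nutz and Wiesel [15]. We prove the following.

- For all integrable $\nu\le_{cx}\mu$, we have $|\mathcal M-\mathcal L|\le\log(4e)$ (Theorem 1). For identically distributed stocks with any integrable law, and any $n\ge2$, the MES can exist only if $\mathcal L<\infty$ (Corollary 1).
- Under (B), for $n$ above a threshold depending only on $B$, and uniformly over $\nu\le_{cx}\mu$ with density $g$,
$$
\mathcal V_n(\nu)=\int g\log g+\frac{n-1}2\int g\log\frac1\Delta+O(n\log B).
$$
In this range the MES exists exactly when $\nu\le_{cx}\mu$, the law $\nu$ has a density, and both integrals converge (Theorem 2 and Corollary 2). The condition on $\log\Delta$ resembles Szegő's condition in prediction theory.
- Under (B), and for $n$ above a similar threshold, the MES has the form $\exp(\sum_i\varphi_i(x_i)+\psi(\frac1n\sum_ix_i))$, provided that $g$ has finite entropy and that out-of-the-money index options are cheaper than their comonotonic bounds by a fixed percentage (Theorem 3).
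- For identically distributed stocks satisfying (B), and $g$ of finite entropy, $\mathcal V_n/n\to\mathcal M$. If the limit is finite, the stocks become conditionally independent given the index, with the conditional law that solves (3). The limit of the values holds for arbitrary integrable laws if the index calls are fitted with a tolerance that is sent to zero afterwards (Theorem 4).

The structure theory of martingale Schrödinger bridges [15], [1] takes the finiteness of (3) as a hypothesis, and we know of no earlier characterization of it in terms of the marginals. For $(\mathcal P)$, the nearest results concern feasibility alone. Mao, Wang, and Wang [14] showed that convex order suffices for $n\ge3$ standard uniform marginals. Puccetti, Wang, and Wang [16] showed that sufficiently many copies of a density bounded away from zero can be coupled to have a constant sum. Neither result bounds the entropy. The closest logarithmic criterion is that of Butucea et al. [6] for maximum entropy copulas with a given diagonal. Our use of (10) below amounts to a crude version of their entropy formula.

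Section 3 treats (3) and provides the lower bounds. Section 4 constructs the conditional laws needed for the upper bound in section 5. Sections 6 and 7 derive duality and the large-$n$ limit from that bound.

A simple example shows what the criterion detects. Let all $\mu_i$ be uniform on $[0,1]$, fix $a>0$, and take
$$
\Delta(k)=\varepsilon\exp\big(-(k(1-k))^{-a}\big),\qquad g=1-\Delta''\qquad(0<k<1).
$$
For small $\varepsilon$, the density $g$ is smooth and lies between $1/2$ and $3/2$. Inequality (1) is strict at every interior strike, and by [14] the data are feasible for all $n\ge3$. If $a<1$, the MES exists for all large $n$. If $a\ge1$, it exists for no $n\ge2$.

## 2. Preliminaries

All laws on $\mathbb R$ are assumed to have finite mean. The letter $C$ without a subscript denotes absolute constants. We use the chain rule, Pinsker's inequality, and the following standard facts.

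- **(E1)** $H$ is jointly convex and jointly weakly lower semicontinuous.
- **(E2)** The entropy of a law relative to a product measure is at least the sum of the relative entropies of its marginals.
- **(E3)** If $\log q$ is bounded and $\int q\,dR\le1$, then $H(\pi\mid R)\ge\int\log q\,d\pi$.
- **(E4)** If $\pi^*$ minimizes $H(\cdot\mid R)$ over a convex set, with finite value, then $H(\pi\mid\pi^*)\le H(\pi\mid R)-H(\pi^*\mid R)$ for every $\pi$ in that set [8].

The feasible sets of $(\mathcal P)$ and (3) are convex and weakly compact. Hence each problem has a unique minimizer when its value is finite.

Let $Q_\nu$ be the quantile function of $\nu$, and put $\Phi(u)=\int_u^1Q$ and $\Psi(u)=\int_u^1Q_\nu$. Then $\nu\le_{cx}\mu$ if and only if $\Psi\le\Phi$ with equality at $0$. By Strassen's theorem [17], this is also equivalent to the feasibility of (3). The function $\Delta$ is $1$-Lipschitz. We recall from [12] that

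$$
C_\mu(k)=\inf\Big\{\frac1n\sum_iC_{\mu_i}(k_i):\frac1n\sum_ik_i=k\Big\}.\tag{4}
$$

By put–call parity, the same formula holds for puts.

Suppose that $\nu\le_{cx}\mu$. The concave function $u\mapsto\int_u^1(Q-k)$ attains its maximum $C_\mu(k)$ at $u^*=\mu((-\infty,k])$. Its values at $0$ and $1$ are at most $C_\nu(k)$. So $N(k)=[\alpha,\beta]$ contains $u^*$, and

$$
\Delta(k)=\int_{u^*}^{\beta}(Q-k)=\int_\alpha^{u^*}(k-Q).\tag{5}
$$

Moreover, $\Psi(u)\le C_\nu(k)+(1-u)k$ for all $u$ and $k$, with equality when $k=Q_\nu(u)$. Since $\Psi\le\Phi$, it follows that

$$
v\in N(Q_\nu(v))\qquad(0<v<1).\tag{6}
$$

Under (B), the derivatives $Q_i'$ and $Q'$ lie in $[1/B,B]$. Then (5) gives

$$
2\Delta(k)/B\le\omega(k)^2\le8B\,\Delta(k)\qquad(k\in\operatorname{supp}\mu).\tag{7}
$$

For compactly supported $\nu$, put $\mathcal E(\nu)=\int g\log g$ if $\nu$ has a density $g$, and $\mathcal E(\nu)=\infty$ otherwise. For a law $\pi$ on $\mathbb R^n$, put
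$$
\mathcal H(\pi):=H\big(\operatorname{Law}(S,X_2,\dots,X_n)\ \big|\ \operatorname{Law}(S)\otimes\mu_2\otimes\dots\otimes\mu_n\big).
$$
If $\pi$ has density $p$, then $(S,X_2,\dots,X_n)$ has density $np$. Under (B), the chain rule therefore gives, for every feasible $\pi$,

$$
H(\pi\mid\mu_1\otimes\dots\otimes\mu_n)=\mathcal E(\nu)+\mathcal H(\pi)-\log n-\int f_1\log f_1 .\tag{8}
$$

Densities on a hyperplane $\{\sum_ix_i=\text{const}\}$ will refer to Lebesgue measure in any $n-1$ of the coordinates. This measure does not depend on which coordinate is omitted.

Finally, we need a form of the Shapley–Folkman lemma.

**LEMMA 1.** *For $1\le i\le n$, let $p_i$ be a probability vector on a finite set, and let $a_i^1,\dots,a_i^d$ be real functions on that set. There are random labels $r_i\sim p_i$ such that, almost surely,*
$$
\Big|\sum_i\big(a_i^l(r_i)-\mathbb E\,a_i^l(r_i)\big)\Big|\le d\,\max_i\operatorname{osc}(a_i^l)\qquad(1\le l\le d).
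$$

*Proof.* Consider the polytope of tuples of probability vectors that give the $d$ sums the same expectations as $(p_i)$ does. At an extreme point, at most $d$ of the vectors are not point masses. Otherwise some nonzero two-sided perturbation would preserve the $d$ constraints. Write $(p_i)$ as a mixture of extreme points, draw one of them, and then draw the labels from it. $\square$

## 3. The one-factor problem

We first show that the rank of a stock must stay close to the rank of the index, on the scale set by $\omega$. Suppose that $X_i\sim\mu_i$, $S\sim\nu$, and $\mathbb E[\frac1n\sum_iX_i\mid S]=S$. This covers $(\mathcal P)$ and, with $n=1$, problem (3). Randomizing independently within atoms, write $X_i=Q_i(U_i)$ and $S=Q_\nu(V)$ with $U_i$ and $V$ uniform on $(0,1)$. The randomization changes neither the mutual informations nor the objective of $(\mathcal P)$. For $\varepsilon>0$ let
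$$
\theta(u):=\int_0^u\frac{dv}{\omega(Q_\nu(v))+\varepsilon}.
$$

**LEMMA 2.** *Suppose either that all $\mu_i$ are equal and $\kappa=1$, or that* (B) *holds and $\kappa=B^2$. Then*

$$
\sum_i\mathbb E\,|\theta(U_i)-\theta(V)|\le(\kappa+1)\,n.\tag{9}
$$

*Proof.* Fix $v\in(0,1)$, let $k=Q_\nu(v)$, and let $\alpha,u^*,\beta$ be as in (5). Put $k_i=k$ in the first case and $k_i=Q_i(u^*)$ in the second. In both cases $\frac1n\sum_ik_i=k$ and $|Q_i-k_i|\ge|Q-k|/\kappa$. Also,
$$
C_\mu(k)=\frac1n\sum_i\mathbb E[X_i-k_i;\,U_i>u^*],\qquad C_\nu(k)=\frac1n\sum_i\mathbb E[X_i-k_i;\,V>v].
$$
Subtracting, we obtain
$$
\Delta(k)=\frac1n\sum_i\mathbb E\big[\,|X_i-k_i|;\ \{V\le v,\,U_i>u^*\}\cup\{V>v,\,U_i\le u^*\}\big].
$$
If $\beta<u<1$, then $Q(u)>k$ because $u\notin N(k)$. The last display and (5) give
$$
\frac{Q(u)-k}{\kappa}\cdot\frac1n\sum_i\mathbb P(V\le v,\ U_i>u)\le\Delta(k)\le(\beta-u^*)(Q(u)-k).
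$$
Letting $u\downarrow\beta$, we get $\frac1n\sum_i\mathbb P(V\le v,U_i>\beta)\le\kappa(\beta-u^*)$. This also holds trivially if $\beta=1$. Symmetrically, $\frac1n\sum_i\mathbb P(V>v,U_i<\alpha)\le\kappa(u^*-\alpha)$.

Since $\mathbb P(\alpha\le U_i\le\beta)=\omega(k)$, it follows that
$$
\frac1n\sum_i\mathbb P(v\text{ lies between }V\text{ and }U_i)\le(\kappa+1)\,\omega(Q_\nu(v)).
$$
Multiply by $\theta'(v)$ and integrate over $v$. $\square$

For $\lambda>0$, the kernel $q_\lambda(u\mid v)=\frac\lambda2\theta'(u)e^{-\lambda|\theta(u)-\theta(v)|}$ has a bounded logarithm, and its integral in $u$ is at most $1$. For uniform $U$ and any random variable $W$ in $(0,1)$,

$$
\mathbb E\log q_\lambda(U\mid W)=\int\log\frac1{\omega+\varepsilon}\,d\nu+\log\frac\lambda2-\lambda\,\mathbb E|\theta(U)-\theta(W)|.\tag{10}
$$

The integral on the right increases to $\mathcal L(\nu,\mu)$ as $\varepsilon\downarrow0$.

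**THEOREM 1.** *For all laws $\nu\le_{cx}\mu$ on $\mathbb R$ with finite mean,*
$$
\mathcal L(\nu,\mu)-\log(4e)\le\mathcal M(\nu,\mu)\le\mathcal L(\nu,\mu)+\log5 .
$$
*In particular, a martingale coupling of finite entropy relative to $\nu\otimes\mu$ exists if and only if $\log\omega\in L^1(\nu)$.*

*Proof.* For the lower bound, apply (E3) to $q_{1/2}(U_1\mid V)$. Use (9) with $n=\kappa=1$ in (10), and let $\varepsilon\downarrow0$.

For the upper bound, assume $\mathcal L<\infty$. We place a discrete law of small entropy between $\nu$ and $\mu$. For a closed set $Z$ with $\{0,1\}\subset Z\subset[0,1]$, call the components of $[0,1]\setminus Z$ *cells*. Let $\Phi_Z$ agree with $\Phi$ on $Z$ and interpolate it linearly across each cell.

The property $\Phi_Z\ge\Psi$ holds for $Z=[0,1]$. It passes to intersections of chains, because the nearest points of $Z$ on either side of a given $u$ converge along the chain. By Zorn's lemma there is a minimal $Z$ with this property.

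No interval $N(k)$ contains three points $z_1<z_2<z_3$ of $Z$. Indeed, $\Phi(u)\ge C_\nu(k)+(1-u)k$ would then hold at $z_1$ and $z_3$. The chord of $\Phi$ over $[z_1,z_3]$ would lie above this line, and hence above $\Psi$. We could then delete $Z\cap(z_1,z_3)$, contrary to minimality.

By (6) and $\mathcal L<\infty$, almost every $v$ lies in the nondegenerate interval $N(Q_\nu(v))$. If such a $v$ belongs to $Z$, it is an endpoint of a cell. Therefore $Z$ is a null set.

Let $J(v)$ be the cell containing $v$. For a cell $J$, let $J^*$ be the union of the cells that can be reached from $J$ by crossing at most two common endpoints. Then $\sum_J|J^*|\le5$ and $\omega(Q_\nu(v))\le|J(v)^*|$. Jensen's inequality gives
$$
\sum_J|J|\log\frac1{|J|}=\mathcal L+\int_0^1\log\frac{\omega(Q_\nu(v))}{|J(v)|}\,dv\le\mathcal L+\log\sum_J|J^*|\le\mathcal L+\log5 .
$$

Now let $X=Q(U)$ with $U$ uniform, and let $Y=\mathbb E[X\mid J(U)]$. The integrated quantile function of $Y$ is $\Phi_Z$, so $\nu\le_{cx}\operatorname{Law}(Y)$. By Strassen's theorem we can adjoin $S\sim\nu$, conditionally independent of $U$ given $Y$, with $\mathbb E[Y\mid S]=S$. Then $\mathbb E[X\mid S]=S$. Since $S$ and $X$ are conditionally independent given $J(U)$, the information $I(S;X)$ is at most the entropy of $J(U)$, which we have just bounded. $\square$

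**COROLLARY 1.** *If $\mu_1=\dots=\mu_n=\mu$, $n\ge2$, and $\nu\le_{cx}\mu$, then $\mathcal V_n(\nu)\ge(n-1)\big(\mathcal L(\nu,\mu)-\log(8e)\big)$.*

*Proof.* Take a feasible law, and number the stocks so that the first term in (9) is the smallest. The triangle inequality gives $\sum_{i\ge2}\mathbb E|\theta(U_i)-\theta(U_1)|\le4(n-1)$. Apply (E3) and (10) to $\prod_{i\ge2}q_{1/4}(U_i\mid U_1)$. $\square$

## 4. Conditional laws

An upper bound for $\mathcal V_n$ requires a model in which the average of the stocks has exactly the law $\nu$. We first choose the law of each stock given the index. We then couple these laws on a hyperplane.

The first step replaces $t\log t$ by the entropy $t^2/2$. The idea of obtaining regular conditional laws by optimizing over martingale couplings appears in [13], with the Shannon entropy. Concave sections and monotone supports are known features of quadratically regularized transport [11].

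**LEMMA 3.** *Assume* (B). *Let $\nu_0=\sum_ja_j\delta_{s_j}\le_{cx}\mu$ be a finite sum with $a_j>0$, and let $\eta>0$. There are probability densities $w_j$ on $(0,1)$ with $\sum_ja_jw_j=1$, each positive exactly on an interval $J_j$ of length $\ell_j$, such that*

(a) $s_j':=\int Qw_j$ *satisfies* $|s_j'-s_j|\le\eta$;

(b) $w_j\le4B^2/\ell_j$, *and* $w_j\ge1/(2\ell_j)$ *on an interval of length* $\ell_j/(2B^2)$;

(c) $\ell_j\ge a_j$ *and* $B\ell_j^2\ge C_\mu(s_j)-C_{\nu_0}(s_j)-2\eta$.

*Proof.* Let $\Sigma=\{z\ge0:\sum_ja_jz_j=1\}$. Over measurable $w:(0,1)\to\Sigma$ with $\int w_j=1$ for all $j$, minimize
$$
\frac12\sum_ja_j\int w_j^2+\frac R2\sum_ja_j\Big(\int Qw_j-s_j\Big)^2 .
$$
A minimizer exists by weak compactness in $L^2$. Strassen's theorem supplies a competitor for which the second term vanishes. The minimum is thus bounded in $R$, and (a) holds for large $R$.

The vector $(1,\dots,1)$ lies in the relative interior of $\Sigma$, which is the range of $w\mapsto\int w$ on $\Sigma$-valued functions. The finitely many constraints $\int w_j=1$ therefore admit Lagrange multipliers. The first-order condition says that, for some affine functions $\lambda_j$, the vector $w(u)$ is almost everywhere the point of $\Sigma$ nearest to $(\lambda_j(Q(u)))_j$ in the norm $(\sum_ja_jz_j^2)^{1/2}$. So we may take
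$$
w_j=(\lambda_j-\tau)^+\circ Q,\qquad\text{where }\tau(x)\text{ solves }\sum_ja_j(\lambda_j(x)-\tau(x))^+=1.
$$
The epigraph of $\tau$ is the convex set $\{(x,t):\sum_ja_j(\lambda_j(x)-t)^+\le1\}$. Hence $\lambda_j-\tau$ is concave, and $J_j=\{w_j>0\}$ is an interval. Let $[x_j^-,x_j^+]$ be the closure of $Q(J_j)$.

Put $M_j=\sup w_j$. By concavity, $\lambda_j-\tau\ge M_j/2$ on a subinterval of $[x_j^-,x_j^+]$ of at least half its length. Thus $w_j\ge M_j/2$ on an interval of length $\ell_j/(2B^2)$. Since $\int w_j=1$, we get $1/\ell_j\le M_j\le4B^2/\ell_j$. This proves (b). Also $a_jw_j\le1$, so $\ell_j\ge a_j$.

Next, we cannot have $x_l^-<x_j^-$ and $x_j^+<x_l^+$ simultaneously. In that case $\lambda_j=\tau<\lambda_l$ at both points $x_j^\pm$. It would follow that $w_l>w_j$ on $J_j$, although both functions have integral one.

So for $k=s_j'$ and each $l$, one of the functions $(Q-k)^+w_l$ and $(k-Q)^+w_l$ vanishes almost everywhere off $J_j$. Consequently,
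$$
\int(Q-k)^+w_l-(s_l'-k)^+=\min\Big\{\int(Q-k)^+w_l,\int(k-Q)^+w_l\Big\}\le\int_{J_j}|Q-k|\,w_l .
$$
Multiply by $a_l$ and sum over $l$. This gives
$$
C_\mu(s_j')-\sum_la_l(s_l'-s_j')^+\le\int_{J_j}|Q-k|\le B\ell_j^2.
$$
By (a), the left side differs from $C_\mu(s_j)-C_{\nu_0}(s_j)$ by at most $2\eta$. $\square$

For the second step we use noise with zero sum. Let $Y_1,\dots,Y_m$, $m\ge2$, be independent and uniform on $[0,1]$, with average $\bar Y$, and let $\gamma>0$.

**(N)** The variables $\gamma(Y_i-\bar Y)$ sum to zero and are bounded by $\gamma$. Each has density at most $2/\gamma$, and any $m-1$ of them have joint density at most $(2/\gamma)^{m-1}$.

The first density bound follows by conditioning on the other $Y_l$. For the second, note that $((Y_i-\bar Y)_{i<m},\bar Y)$ has density at most $m\le2^{m-1}$, and integrate out $\bar Y$.

**LEMMA 4.** *Let $A\ge2$ and $n\ge768A^4$. Suppose that each of the laws $\rho_1,\dots,\rho_n$ is carried by an interval of length $A$ and has density at most $A$. Suppose also that each density is at least $1/A$ on some interval of length $1/A$. Let $s$ be the sum of the means. Then the $\rho_i$ have a coupling carried by $\{\sum_ix_i=s\}$, whose density on this hyperplane is at most $(258A^5)^{n-1}$.*

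*Proof.* Put $\gamma=1/(4A)$, $\delta=1/(8A^2)$, and $M=\lceil128A^4\rceil$. Let $P_i=[c_i-2\gamma,c_i+2\gamma]$ be the interval on which the density of $\rho_i$ is at least $1/A$. Call a tuple of laws $(\xi_i)$ *admissible* if each $\xi_i$ is carried by the same interval of length $A$ as $\rho_i$, has density at most $2A$, and
$$
\sum_i\big((1-\delta)\operatorname{mean}(\xi_i)+\delta c_i\big)=s.
$$
An example is $\xi_i=(\rho_i-\delta\,\mathrm{Unif}(P_i))/(1-\delta)$.

Given an admissible tuple, we construct a law on the hyperplane. Cut each $\xi_i$ at its quantiles into $M$ normalized pieces $\xi_{i,1},\dots,\xi_{i,M}$. These have densities at most $2AM$, and their diameters sum to at most $A$. Give label $0$ probability $\delta$, and give each label $1,\dots,M$ probability $(1-\delta)/M$.

Apply Lemma 1 to three functions of the label: the indicator of $0$; the mean of the piece, taken to be $c_i$ at label $0$; and its diameter, taken to be $0$ at label $0$. Given the labels, draw $X_i\sim\xi_{i,r_i}$ independently for all $i$ with $r_i\ne0$. Let $m$ be the number of zero labels, and let
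$$
Z=s-\sum_{r_i\ne0}X_i-\sum_{r_i=0}c_i.
$$
Lemma 1 guarantees that
$$
m\ge\delta n-3\ge\frac n{16A^2},\qquad|Z|\le3A+\Big(\frac{nA}M+3A\Big)\le\frac n{64A^3}\le\gamma m .
$$
For the $m$ indices with $r_i=0$, set $X_i=c_i+Z/m+\gamma(Y_i-\bar Y)$, using independent noise as in (N). These variables lie in $P_i$, and $\sum_iX_i=s$.

The resulting law has density at most $(2AM)^{n-1}\le(258A^5)^{n-1}$ on the hyperplane, since this is true conditionally on the labels. Its marginals are $(1-\delta)\xi_i+\delta\sigma_i$, where $\sigma_i$ is a law on $P_i$ with density at most $8A$. In particular, $\delta\sigma_i\le\rho_i$. Taking expectations in $\sum_iX_i=s$ shows that $\sum_i\operatorname{mean}(\sigma_i)=\sum_ic_i$.

It follows that $\xi_i':=(\rho_i-\delta\sigma_i)/(1-\delta)$ is again an admissible tuple. In terms of it, the marginals just obtained are
$$
\rho_i+(1-\delta)(\xi_i-\xi_i').
$$
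Repeat the construction with $(\xi_i')$, and so on. In the average of the first $T$ laws, the errors in the marginals telescope and are $O(1/T)$ in total variation. Any weak cluster point of these averages has marginals $\rho_i$ and satisfies the same density bound. $\square$

## 5. The value function

Set $n_0(B):=2\cdot10^5B^{12}$.

**THEOREM 2.** *Assume* (B) *and $n\ge n_0(B)$. For every $\nu\le_{cx}\mu$,*

$$
\mathcal V_n(\nu)=\mathcal E(\nu)+\frac{n-1}2\int\log\frac1\Delta\,d\nu+R,\qquad|R|\le Cn\log B,\tag{11}
$$

*where the two sides may both be $+\infty$. The lower bound holds for every $n\ge2$.*

*Proof.* Let $\pi$ be feasible. By (E2), applied conditionally on $S$, we have $\mathcal H(\pi)\ge\sum_{i\ge2}I(S;X_i)$. Apply (E3), (9), and (10) with $\lambda=1/(B^2+1)$. This gives
$$
\mathcal H(\pi)\ge(n-1)\big(\mathcal L(\nu,\mu)-\log(2B^2+2)\big)-n .
$$
The lower bound now follows from (7) and (8).

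For the upper bound we may assume $\log\Delta\in L^1(\nu)$. Fix an integer $N$. Let $E_0=\{\Delta\le2/N\}$, and partition its complement into finitely many Borel sets $E_j$ of diameter at most $1/N$. Discard the $\nu$-null sets. Let $a_j=\nu(E_j)$, and let $s_j$ be the barycenter of $\nu$ on $E_j$. Then $\sum_ja_j\delta_{s_j}\le_{cx}\nu$, and $\nu(E_0)\to0$ as $N\to\infty$.

Apply Lemma 3 with $\eta=1/(4N)$. For $j\ge1$ and $s\in E_j$, part (c) gives
$$
B\ell_j^2\ge\Delta(s_j)-\frac1{2N}\ge\Delta(s)-\frac3{2N}\ge\frac{\Delta(s)}4 .
$$
For $j=0$ we use $\ell_0\ge a_0$. Together these bounds yield

$$
\limsup_{N\to\infty}\sum_ja_j\log\frac1{\ell_j}\le\frac12\int\log\frac{4B}\Delta\,d\nu .\tag{12}
$$

Let $\rho_{ij}$ be the image of $w_j(u)\,du$ under $Q_i$, so that $\sum_ja_j\rho_{ij}=\mu_i$. By Lemma 3(b), the laws $\rho_{1j},\dots,\rho_{nj}$, dilated by the factor $1/\ell_j$, satisfy the hypotheses of Lemma 4 with $A=4B^3$. Hence they have a coupling $\pi_j$ on $\{S=s_j'\}$ with density at most $(258A^5/\ell_j)^{n-1}$.

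The mixture $\pi^N=\sum_ja_j\pi_j$ has marginals $\mu_i$, and its index law tends weakly to $\nu$. By (E1),
$$
\mathcal H(\pi^N)\le(n-1)\sum_ja_j\log\frac{258A^5B}{\ell_j}.
$$
A weak cluster point $\pi$ of $(\pi^N)$ is feasible for $(\mathcal P)$. By (E1) and (12),
$$
\mathcal H(\pi)\le\frac{n-1}2\int\log\frac1\Delta\,d\nu+Cn\log B.
$$
Now use (8). $\square$

The theorem also settles what happens to the finite problems of [3], posed for $n$ stocks, as more options are quoted. Let $k_1,k_2,\dots$ be dense in $\mathbb R$. Let $v_m$ be the infimum of $\int p\log p$ over the probability densities on $K_1\times\dots\times K_n$ that reproduce the stock and index calls with strikes $k_1,\dots,k_m$. When $v_m$ is finite, let $p_m$ be the minimizer.

**COROLLARY 2.** *Assume* (B) *and $n\ge n_0(B)$. The MES exists if and only if*
$$
\nu\le_{cx}\mu,\qquad\mathcal E(\nu)<\infty,\qquad\int\log\big(C_\mu-C_\nu\big)\,d\nu>-\infty .
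$$
*If these conditions hold, $p_m$ converges in $L^1$ to the density of the MES. Otherwise $v_m\to+\infty$.*

*Proof.* The criterion is immediate from (11). The rest is the usual argument for best entropy estimates (cf. [4]). The $v_m$ increase and do not exceed the value $v_\infty$ of the problem with all strikes. If they are bounded, any weak cluster point of $(p_m)$ is feasible for $(\mathcal P)$, and (E1) gives $v_\infty\le\lim v_m$. Hence $v_m\to v_\infty$ in every case. If the MES exists and has density $p$, then $H(p\mid p_m)\le v_\infty-v_m$ by (E4). Pinsker's inequality completes the proof. $\square$

## 6. The CQ and duality

Let $O_\rho(k)$ be the smaller of the call price and the put price at strike $k$ under $\rho$. Our constraint qualification is the following.

**(CQ)** The laws $\nu$ and $\mu$ have the same mean, and $O_\nu\le(1-c)\,O_\mu$ on $\mathbb R$ for some $c\in(0,1)$.

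As in [3, Theorem 2], the multipliers will come from a subgradient of the value function. The data now range over an infinite-dimensional space, and (11) provides the local bound needed for a subgradient to exist. Write $\bar x=\frac1n\sum_ix_i$.

**THEOREM 3.** *Assume* (B), (CQ), *and $n\ge n_0(2B)$, and let $\nu$ have a density $g$ with $\mathcal E(\nu)<\infty$. Then the MES exists. There are $\varphi_i\in L^1(\mu_i)$ and $\psi\in L^1(\nu)$ such that its density is*
$$
p(x)=\exp\Big(\sum_i\varphi_i(x_i)+\psi(\bar x)\Big)
$$
*almost everywhere on $\{x\in K_1\times\dots\times K_n:g(\bar x)>0\}$, and zero elsewhere.*

*Proof.* Let $\mathcal Y$ be the subspace of $L^\infty(\nu)\times\prod_iL^\infty(\mu_i)$ consisting of those $y=(y_0,\dots,y_n)$ for which
$$
\int y_0\,d\nu=\int y_i\,d\mu_i=0,\qquad\int s\,y_0\,d\nu=\frac1n\sum_i\int x\,y_i\,d\mu_i .
$$
For $\|y\|_\infty<c/4$, let $v(y)$ be the infimum of $\int p\log p$ over densities with marginals $(1+y_i)\mu_i$ and index law $(1+y_0)\nu$. The function $v$ is convex and bounded below. We claim that it is also bounded above.

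The perturbed marginals satisfy (B) with $2B$ in place of $B$. By (4), the perturbed comonotonic calls and puts are at least $1-c/4$ times the original ones. The perturbed index calls and puts are at most $1+c/4$ times the original ones. Using calls above the mean of $\mu$ and puts below it, we find that the perturbed gap (1) is at least $\frac c2O_\mu$.

Let $d(k)$ be the distance from $k$ to the complement of $\operatorname{supp}\mu$. Then $O_\mu\ge d^2/(2B)$. Since $-\log d$ is convex, $\int-\log d\;d\nu\le\int-\log d\;d\mu<\infty$. The quantities $\mathcal E((1+y_0)\nu)$ are bounded as well, so the claim follows from Theorem 2.

Thus the MES exists, and $v$ has a continuous subgradient $\Lambda$ at $0$. Extend $\Lambda$ to the whole product space by the Hahn–Banach theorem. Expectations below refer to the MES.

For bounded $\xi$, put $T\xi=(\mathbb E[\xi\mid S],\mathbb E[\xi\mid X_1],\dots,\mathbb E[\xi\mid X_n])$. If $\mathbb E\xi=0$, then $T\xi\in\mathcal Y$, and for small $|t|$,
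$$
v(0)+t\,\Lambda(T\xi)\le v(tT\xi)\le\int(1+t\xi)p\,\log\big((1+t\xi)p\big).
$$
Equality holds at $t=0$, so differentiation gives $\Lambda(T\xi)=\mathbb E[\xi\log p]$. Hence there is a constant $b$ such that $\Lambda(T\xi)=\mathbb E[\xi(\log p+b)]$ for every bounded $\xi$.

By the Yosida–Hewitt decomposition [18], each component of $\Lambda$ is the sum of an integrable function and a functional carried by sets of arbitrarily small measure. Denote the integrable parts by $\psi,\varphi_1,\dots,\varphi_n$, and let $D_0,\dots,D_n$ be such carrying sets. If $\xi$ vanishes on $\{S\in D_0\}\cup\bigcup_i\{X_i\in D_i\}$, the singular parts annihilate $T\xi$. For these $\xi$,
$$
\mathbb E\Big[\xi\Big(\log p+b-\psi(S)-\sum_i\varphi_i(X_i)\Big)\Big]=0 .
$$
The excluded event has arbitrarily small probability. After absorbing $b$ into $\psi$, we obtain the asserted formula almost everywhere on $\{p>0\}$.

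It remains to identify this set. Suppose that $p=0$ on a set $D\subset\prod_iK_i$ of positive measure on which $g(\bar x)\ge\varepsilon>0$. The density $p_t=(1-t)p+t\mathbf 1_D/|D|$ has data $ty$ for a fixed $y\in\mathcal Y$. But $\int p_t\log p_t=v(0)+t\log t+O(t)$, which is less than $v(0)+t\Lambda(y)$ for small $t>0$. This contradicts the subgradient inequality. $\square$

## 7. Large indices

In this section $\mu_1=\dots=\mu_n=\mu$. Averaging over permutations preserves the constraints and does not increase the objective, so we may restrict attention to exchangeable laws. Under such a law $\mathbb E[X_1\mid S]=S$.

When $\mathcal M(\nu,\mu)<\infty$, write $\nu(ds)\rho_s(dx)$ for the solution of (3). Let $\mathcal V_n^\varepsilon(\nu)$ be the value of $(\mathcal P)$ when the index constraint is relaxed to $\sup_k|\mathbb E(S-k)^+-C_\nu(k)|\le\varepsilon$.

**THEOREM 4.** *Let all stocks have the law $\mu$, and let $\nu\le_{cx}\mu$.*

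(a) *As $\varepsilon\downarrow0$, both $\liminf_n\mathcal V_n^\varepsilon(\nu)/n$ and $\limsup_n\mathcal V_n^\varepsilon(\nu)/n$ tend to $\mathcal M(\nu,\mu)$.*

(b) *If* (B) *holds and $\mathcal E(\nu)<\infty$, then $\mathcal V_n(\nu)/n\to\mathcal M(\nu,\mu)$. If this limit is finite, then for each fixed $r$ the law of $(S,X_1,\dots,X_r)$ under the MES converges in total variation to $\nu(ds)\,\rho_s(dx_1)\cdots\rho_s(dx_r)$.*

*Proof of* (a). If $\mathcal M<\infty$, the law $\int\rho_s^{\otimes n}\,\nu(ds)$ has objective at most $n\mathcal M$, by convexity. Under it, $S$ converges in $L^1$ to the mixing variable, so the relaxed constraint holds for large $n$. This gives the upper bound.

Conversely, take $n_j\to\infty$, $\varepsilon_j\to0$, and exchangeable laws $\pi_j$ that satisfy the relaxed constraints with objective at most $bn_j$. Along a subsequence, the laws of $(S,X_1)$ converge weakly. By uniform integrability, the limit is feasible for (3).

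Partition $\mathbb R$ into $M$ intervals with $\nu$-null endpoints, and let $Y$ record the interval containing $S$. The chain rule and (E2) give
$$
n_j\,I(Y;X_1)\le H(\pi_j\mid\mu^{\otimes n_j})+\log M .
$$
By (E1), the limit law satisfies $I(Y;X_1)\le b$. Refining the partition gives $\mathcal M\le b$.

*Proof of* (b). For an exchangeable feasible law, (E2) gives $\mathcal H(\pi)\ge(n-1)I(S;X_1)\ge(n-1)\mathcal M$. By (8), $\liminf\mathcal V_n/n\ge\mathcal M$.

Now suppose that $\mathcal M<\infty$. By Theorem 1 and (7), $\log\Delta\in L^1(\nu)$. We use the kernel $\rho_s$ for most of the mass and Theorem 2 for the remainder. Fix $\eta\in(0,1/4)$, and choose $t\in(0,1)$ so that the set $E=\{\Delta\ge2t\}$ satisfies

$$
\int_{E^c}(1+|\log\Delta|)\,d\nu\le\eta.\tag{13}
$$

Every point within distance $t$ of $E$ has $\Delta\ge t$, and so lies in $\operatorname{supp}\mu$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $s\in E$.

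Let $m=\lceil n^{2/3}\rceil$. For $s\in E$, draw $n-m$ coordinates independently from $\rho_s$, and let $Z$ be the sum of the differences $s-X_i$ over these coordinates. Condition on $|Z|\le mt/2$, an event of probability $1-o(1)$ by Chebyshev's inequality. Set the other $m$ coordinates equal to $s+Z/m+\frac t2(Y_i-\bar Y)$, and permute all coordinates at random.

The resulting law $\pi_s$ is carried by $\{S=s\}$. Its common marginal $\tilde\rho_s$ has mean $s$, and by (N),

$$
\tilde\rho_s\le(1+o(1))\,\rho_s+o(1)\,\mathrm{Leb}|_{[s-t,s+t]} .\tag{14}
$$

Conditioning a law $P$ on an event $G$ leaves its entropy relative to any law $R$ at most $(H(P\mid R)+\log2)/P(G)$. By (N), the last $m$ coordinates contribute at most $m\log(4B/t)$. Changing the coordinate omitted in $\mathcal H$ costs at most $2\log B$. Therefore

$$
\mathcal H(\pi_s)\le(1+o(1))\,n\,H(\rho_s\mid\mu)+o(n).\tag{15}
$$

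Let $\tilde\pi=(1-\eta)\int_E\pi_s\,\nu(ds)$. Its mass is $1-\zeta$, where $\eta\le\zeta\le2\eta$, and its index measure is $\tilde\nu=(1-\eta)\nu|_E$. By (14), its common marginal satisfies $\tilde\mu\le(1-\eta/2)\mu$ for large $n$.

To compare the gaps, let
$$
D_k(s,x)=(x-k)^+-(s-k)^+-\mathbf 1_{\{s>k\}}(x-s).
$$
This function lies in $[0,|x-s|]$ and vanishes unless $k$ is between $s$ and $x$. Since $\rho_s$ and $\tilde\rho_s$ both have mean $s$, we have $\Delta(k)=\iint D_k\,d\rho_s\,d\nu$, and (14) gives
$$
C_{\tilde\mu}-C_{\tilde\nu}\le(1-\eta)\big((1+o(1))\Delta+o(1)\mathbf 1_{\{\Delta\ge t\}}\big)\le(1-\eta/2)\Delta
$$
for large $n$.

Consider the remainders $\mu'=(\mu-\tilde\mu)/\zeta$ and $\nu'=(\nu-\tilde\nu)/\zeta$. They are probability laws with equal means, and
$$
\mu/4\le\mu'\le\mu/\eta,\qquad C_{\mu'}-C_{\nu'}\ge\Delta/4,\qquad\nu'\le\nu+\eta^{-1}\nu|_{E^c}.
$$
The law $\nu'$ does not depend on $n$, and $\mathcal E(\nu')<\infty$. By (13), $\int|\log\Delta|\,d\nu'\le\int|\log\Delta|\,d\nu+1$.

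For large $n$, apply Theorem 2 to $(\mu',\nu')$, with $B/\eta$ in place of $B$. Changing the reference measure from $\mu'^{\otimes n}$ to $\mu^{\otimes n}$ costs at most $n\log(1/\eta)$. We obtain a law $\pi'$ with marginals $\mu'$ and index law $\nu'$ such that
$$
H(\pi'\mid\mu^{\otimes n})\le\mathcal E(\nu')+n\big(b+C\log(1/\eta)\big),
$$
where $b$ depends on neither $n$ nor $\eta$. The law $\tilde\pi+\zeta\pi'$ is feasible for $(\mathcal P)$. By convexity, (8), and (15),
$$
\limsup_n\mathcal V_n(\nu)/n\le\mathcal M+2\eta\big(b+C\log(1/\eta)\big).
$$
Letting $\eta\downarrow0$ proves the convergence of the values.

For the convergence of the laws we use an argument of Csiszár [9], conditionally on $S$. Under the MES, let $\rho_s^n$ be the law of $X_1$ given $S=s$, and put
$$
T_r=\int H\big(\operatorname{Law}(X_1,\dots,X_r\mid S=s)\,\big|\,(\rho_s^n)^{\otimes r}\big)\,\nu(ds).
$$
The MES satisfies $\mathcal H=(n-1)I(S;X_1)+T_{n-1}$. We know that $\mathcal H/n\to\mathcal M$ and $I(S;X_1)\ge\mathcal M$. Hence $I(S;X_1)\to\mathcal M$ and $T_{n-1}=o(n)$.

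By (E4), the first conclusion gives $\int H(\rho_s^n\mid\rho_s)\,d\nu\to0$. By (E2) and exchangeability, $\lfloor(n-1)/r\rfloor\,T_r\le T_{n-1}$, so the second gives $T_r\to0$. Pinsker's inequality completes the proof. $\square$

## 8. Remarks

The threshold $n_0(B)$ has not been optimized, and it is far larger than any traded index. Some threshold is necessary. For two standard uniform marginals, there is an infeasible $\nu\le_{cx}\mu$ [14]. Let $S\sim\nu$, and let $W$ be independent and uniform on $[1/4,3/4]$. The feasible index laws form a closed set, so the law of $(1-t)S+tW$ is still infeasible for small $t>0$. Yet it has a bounded density, and its gap is at least $t(C_\mu-C_{\operatorname{Law}(W)})$, which is bounded away from zero on its support. It therefore satisfies the three conditions of Corollary 2.

Theorem 1, Corollary 1, and Theorem 4(a) apply to unbounded laws, including log-normal ones. For an exact fit of the whole index smile, however, hypothesis (B) cannot simply be dropped. Nonnegative stocks satisfy $\sum_i(X_i-nk)^+\le n(S-k)^+$ for $k\ge0$. With a common law $\mu$, feasibility therefore forces $C_\mu(nk)\le C_\nu(k)$. If $\mu$ and $\nu$ are log-normal and $\nu$ has the smaller volatility, this fails at large strikes for every $n$. An exact existence criterion on the half-line must include such tail conditions, and we have not obtained one.

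## REFERENCES

[1] J. Backhoff, M. Beiglböck, G. Bifronte, and A. Ley, *Bridging classical and martingale Schrödinger bridges*, preprint, arXiv:2604.01299, 2026.

[2] C. Bernard, O. Bondarenko, and S. Vanduffel, *Rearrangement algorithm and maximum entropy*, Ann. Oper. Res., 261 (2018), pp. 107–134.

[3] J. Borwein, R. Choksi, and P. Maréchal, *Probability distributions of assets inferred from option prices via the principle of maximum entropy*, SIAM J. Optim., 14 (2003), pp. 464–478.

[4] J. M. Borwein and A. S. Lewis, *Convergence of best entropy estimates*, SIAM J. Optim., 1 (1991), pp. 191–205.

[5] P. W. Buchen and M. Kelly, *The maximum entropy distribution of an asset inferred from option prices*, J. Financial and Quantitative Analysis, 31 (1996), pp. 143–159.

[6] C. Butucea, J.-F. Delmas, A. Dutfoy, and R. Fischer, *Maximum entropy copula with given diagonal section*, J. Multivariate Anal., 137 (2015), pp. 61–81.

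[7] R. Cont and R. Deguest, *Equity correlations implied by index options: Estimation and model uncertainty analysis*, Math. Finance, 23 (2013), pp. 496–530.

[8] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab., 3 (1975), pp. 146–158.

[9] I. Csiszár, *Sanov property, generalized I-projection and a conditional limit theorem*, Ann. Probab., 12 (1984), pp. 768–793.

[10] I. Csiszár and F. Matúš, *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities*, Kybernetika, 48 (2012), pp. 637–689.

[11] A. González-Sanz and M. Nutz, *Sparsity of quadratically regularized optimal transport: Scalar case*, preprint, arXiv:2410.03353, 2024.

[12] D. Hobson, P. Laurence, and T.-H. Wang, *Static-arbitrage upper bounds for the prices of basket options*, Quant. Finance, 5 (2005), pp. 329–342.

[13] D. Hua, A. Song, and S. Tudose, *On Talagrand's convexity conjecture*, preprint, arXiv:2605.10908, 2026.

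[14] T. Mao, B. Wang, and R. Wang, *Sums of standard uniform random variables*, J. Appl. Probab., 56 (2019), pp. 918–936.

[15] M. Nutz and J. Wiesel, *On the martingale Schrödinger bridge between two distributions*, preprint, arXiv:2401.05209, 2024.

[16] G. Puccetti, B. Wang, and R. Wang, *Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates*, Insurance Math. Econom., 53 (2013), pp. 821–828.

[17] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–439.

[18] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.
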